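# Realisable On-Policy Categorical TD Learning with Kullback-Leibler Divergence: A Sampled Variant with an Exactly Gaussian Invariant Law

Claude

*Autonomous unpublished manuscript*

## Abstract

The distribution of a temporal-difference learner is usually known only in the limit of small step sizes. We give a sampled form of categorical temporal-difference learning with KL loss whose invariant law is explicit. The algorithm replays an on-policy trajectory backwards while carrying a single atom. Suppose that the state process is finite and ergodic, and that the logits are linear in the parameters and represent the categorical fixed point at a unique $\theta^\star$. Then $\mathcal N(\theta^\star,\alpha M)$ is invariant for every step size $\alpha$, preconditioner $M$ and discount factor. For lattice-valued features, including tabular ones, the iterates converge in law to the corresponding discrete Gaussian, from any initialisation and at any step size. For general features, small $\alpha$ and one Gaussian restart, the total variation distance to the Gaussian falls geometrically to at most $e^{-c/\sqrt\alpha}$. The error in general-purpose Gaussian approximations is polynomial in $\alpha$. Finally, under independent on-policy sampling, the unmodified KL update has rescaled asymptotic covariance at most $M$ at every horizon, and this bound is sharp.

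## 1. Introduction

A value estimate learned with a constant step size keeps fluctuating, and its distribution determines its bias, its variance and how far it can be trusted. For temporal-difference (TD) learning this distribution is hard to find. The targets depend on the current parameters, and the data are correlated with those parameters through the Markov chain. Categorical distributional agents (Bellemare et al., 2017) add a third difficulty, since their softmax outputs and KL loss make the update nonlinear.

Kastner et al. (2025) analysed this update, KL-CTD, and introduced a preconditioned version, PKL-CTD. In the tabular Monte Carlo setting, they obtain a limiting logit covariance that depends only on the preconditioner. With bootstrapping, they describe the covariance only through a Lyapunov equation, and they leave finite-sample analysis open.

General stochastic approximation theory gives approximate answers. Markovian data and nonlinearity each contribute a bias of order $\alpha$ (Dieuleveut et al., 2020; Huo et al., 2024). The rescaled stationary law is within $O(\sqrt\alpha\log(1/\alpha))$ of a problem-dependent Gaussian (Wang et al., 2026), and the sharp general rates are polynomial (Seo, 2026; Zhang & Xie, 2026).

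We show that the KL loss admits an exact answer. After an example in Section 3, Section 4 introduces *exchange KL-CTD* (XKL-CTD), which replaces the averages over atoms in KL-CTD by samples and processes the trajectory in reverse. Our main theorem states that, on-policy and with realisable linear logits,

$$\theta\sim\mathcal N(\theta^\star,\alpha M)$$

is invariant at every step size. The error has no bias, and its law does not depend on the rewards, transitions, features or discount factor. We know of no earlier bootstrapping algorithm with an explicit non-degenerate invariant law in comparable generality. We also show that the underlying mechanism exists only for softmax parametrisations.

Section 5 proves convergence in law. It includes a warm-start, finite-sample bound with exponentially small error and no explicit dependence on the numbers of states, atoms or parameters. Section 6 derives consequences for value estimates, including a sharp horizon-free variance bound for the original KL-CTD and PKL-CTD updates under on-policy sampling.

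## 2. Background

We evaluate a fixed policy $\pi$ in a Markov decision process with finite state space $\mathcal X$ and discount $\gamma\in[0,1)$. The policy generates transitions $(X,R,X')$, with state transition matrix $P^\pi$. Reward distributions are arbitrary.

### 2.1. Categorical temporal-difference learning

Fix atoms $z_1<\dots<z_m$. For $a\in\mathbb R$, the two-hot vector $h(a)$ is the distribution on adjacent atoms whose mean is $a$ clipped to $[z_1,z_m]$. The operator

$$(T^\pi p)(x)=\mathbb E\Big[\sum_j p_j(X')\,h(R+\gamma z_j)\,\Big|\,X=x\Big]$$

has a unique fixed point $\tilde p^\pi$. Its mean $z^\top\tilde p^\pi(x)$ equals $V^\pi(x)$ when no target is clipped (Rowland et al., 2018; Kastner et al., 2025, Proposition 4.2).

We use features $\psi_j(x)\in\mathbb R^d$ and fixed offsets $o_j(x)$, usually zero:

$$p^\theta_j(x)\propto\exp\big(o_j(x)+\theta^\top\psi_j(x)\big).\tag{1}$$

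Let $M$ be symmetric positive definite, and write $\|v\|_M^2=v^\top Mv$. The preconditioned semi-gradient update for the KL loss is

$$\theta\leftarrow\theta+\alpha M\sum_i\Big(\sum_j p^\theta_j(X')\,h_i(R+\gamma z_j)-p_i^\theta(X)\Big)\psi_i(X).\tag{2}$$

**The tabular algorithms.** Let $\theta$ collect the log-odds of each atom against the last atom, at each state. Then $M$ is block diagonal, with one block per state.

- KL-CTD has block $\mathrm{Id}+\mathbf 1\mathbf 1^\top$, so that $\|\psi_i(x)-\psi_j(x)\|_M^2=2$ for $i\ne j$.
- PKL-CTD multiplies the logit update by $C^\top C$, where $C$ is the cumulative-sum matrix. Its block has entries $m-\max(i,j)$, so that $\|\psi_i(x)-\psi_j(x)\|_M^2=|i-j|$.

### 2.2. Standing assumptions

All results about MDPs assume the following.

- **(A1) On-policy data.** $P^\pi$ is irreducible and aperiodic, and trajectories start from its stationary distribution $d^\pi$.
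- **(A2) Realisability.** $p^{\theta^\star}=\tilde p^\pi$ for some $\theta^\star$.
- **(A3) Identifiability.** The differences $\psi_i(x)-\psi_j(x)$ span $\mathbb R^d$.

In the tabular case, (A3) is automatic and (A2) says that $\tilde p^\pi$ has positive entries. Kastner et al. (2025, Proposition 6.1) make the analogous positivity assumption.

**The reference transition.** Draw $(X,R,X')$ with $X\sim d^\pi$, then $J'\sim\tilde p^\pi(X')$, and then $I\sim h(R+\gamma z_{J'})$. By stationarity and the fixed-point equation,

$$(X',J')\ \text{ and }\ (X,I)\ \text{ both have law }\ \rho(x,j)=d^\pi(x)\,\tilde p^\pi_j(x).\tag{3}$$

Define the centred features $w_j(x)=\psi_j(x)-\sum_i\tilde p_i^\pi(x)\psi_i(x)$, and put $W=w_I(X)$ and $W'=w_{J'}(X')$.

## 3. Motivation for a sampled update

Take one state, $\gamma=0$, atoms $\{0,1\}$, and a Bernoulli reward with mean $\sigma(\theta^\star)$, where $\sigma$ is the logistic function. Update (2) with $M=1$ is $\theta\leftarrow\theta+\alpha(R-\sigma(\theta))$. Any integrable invariant law therefore satisfies $\mathbb E\,\sigma(\theta)=\sigma(\theta^\star)$. However,

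$$\sigma(\theta^\star+t)+\sigma(\theta^\star-t)-1=\frac{\sinh\theta^\star}{\cosh\theta^\star+\cosh t}$$

is strictly monotone in $|t|$ when $\theta^\star\neq0$. In that case no Gaussian centred at $\theta^\star$ is invariant.

Now replace the prediction by a sample. If $R=1$, move up by $\alpha$ with probability $1-\sigma(\theta+\alpha/2)$. If $R=0$, move down by $\alpha$ with probability $\sigma(\theta-\alpha/2)$. Detailed balance for a density $g$ reads

$$g(\theta+\alpha)/g(\theta)=\exp(\theta^\star-\theta-\alpha/2),$$

and the density of $\mathcal N(\theta^\star,\alpha)$ satisfies it. A similar calculation is known for one-dimensional up-and-down designs (Durham & Flournoy, 1994).

With bootstrapping, the targets come from the learner's own imperfect predictions, so this calculation no longer applies. We need a learner that can produce correctly distributed targets while its parameters are wrong.

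## 4. An exchange perspective on KL-CTD

**Definition 4.1.** The *XKL-CTD update* takes parameters $\theta$, a transition $(x,R,X')$, and an atom $J'$ carried from $X'$. It draws a target atom $I\sim h(R+\gamma z_{J'})$, and then a predicted atom $J$ with probabilities

$$q_j\propto p_j^\theta(x)\exp\Big(-\frac\alpha2\|\psi_j(x)-\psi_I(x)\|_M^2\Big).\tag{4}$$

It then sets

$$\theta\leftarrow\theta+\alpha M\big(\psi_I(x)-\psi_J(x)\big),\tag{5}$$

and carries $J$ to the preceding transition of the trajectory.

Since $q=p^\theta(x)+O(\alpha)$, this is a sampled version of (2), up to an $O(\alpha)$ change in the sampling probabilities. For tabular KL-CTD the rule is simple: add $\alpha$ to logit $I$, sample $J$ from the resulting softmax, and subtract $\alpha$ from logit $J$.

Given a trajectory $X_0,R_0,\dots,X_n$, we apply the update from the last transition to the first. Write $Y_k=X_{n-k}$, and let $\theta_k$ and $J_k$ be the parameters and carried atom after $k$ updates. By the Markov property and (A1), $(\theta_k,Y_k,J_k)$ is a time-homogeneous Markov chain whose kernel does not depend on $n$. Put

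$$G_\alpha=\mathcal N(\theta^\star,\alpha M).$$

**Lemma 4.2 (Exchange).** *Fix $x$. If $(\theta,I)\sim G_\alpha\otimes\tilde p^\pi(x)$, then after (4) and (5) the pair $(\theta,J)$ also has law $G_\alpha\otimes\tilde p^\pi(x)$.*

The learner thus receives one exact sample from $\tilde p^\pi(x)$ and returns another, independent of its new parameters. The Bellman equation turns the returned sample into an exact target for the preceding state. This gives our central result.

**Theorem 4.3.** *Under (A1)–(A3), for every $\alpha>0$ and every positive definite $M$, the law $G_\alpha\otimes\rho$ is invariant for $(\theta_k,Y_k,J_k)$.*

The next result shows that the exchange property forces both the softmax parametrisation and the KL update direction.

**Proposition 4.4.** *Let $(p^\vartheta)$ be a continuous family of positive probability vectors, indexed by a non-empty open subset of $\mathbb R^d$. Suppose that a single Markov kernel $(\theta,I)\mapsto(\theta',J)$ preserves $\mathcal N(\vartheta,\alpha M)\otimes p^\vartheta$ for every $\vartheta$. Suppose also that the pairs $\{i,j\}$ with $\mathbb P(I=i,J=j)>0$ connect all atoms. Then there are $o_j$ and $\psi_j$ such that $p_j^\vartheta\propto\exp(o_j+\vartheta^\top\psi_j)$, and $\theta'=\theta+\alpha M(\psi_I-\psi_J)$ almost surely.*

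In particular, no such step exists when the parameters are the probabilities themselves, as in the Cramér-based algorithm of Rowland et al. (2018).

## 5. Convergence in law

### 5.1. Lattice features and arbitrary step sizes

Let $\Lambda$ be the additive group generated by the differences $\psi_i(x)-\psi_j(x)$. The iterates stay in $\theta_0+\alpha M\Lambda$. The group $\Lambda$ is discrete for tabular features, tile codings, and any rational-valued features.

**Theorem 5.1.** *Assume (A1)–(A3), and let $\Lambda$ be discrete. For every $\alpha>0$, every $\theta_0$ and every initial atom, the law of $(\theta_n,Y_n,J_n)$ converges in total variation to $G_\alpha^\Lambda\otimes\rho$, where*

$$G_\alpha^\Lambda(\theta)\propto\exp\Big(-\frac{\|\theta-\theta^\star\|^2_{M^{-1}}}{2\alpha}\Big),\qquad\theta\in\theta_0+\alpha M\Lambda .$$

*As $\alpha\to0$, the mean and covariance of $G_\alpha^\Lambda$ differ from $\theta^\star$ and $\alpha M$ by $O(e^{-\kappa/\alpha})$, for some $\kappa>0$.*

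In the tabular case, the limiting errors at different states are therefore independent, even though the states bootstrap from one another. With the PKL-CTD preconditioner, all $|\mathcal X|(m-1)$ log-odds of adjacent atoms are independent in the limit. Each is a discrete Gaussian on a translate of $\alpha\mathbb Z$.

### 5.2. General features and finite samples

From a deterministic start, $\theta_n$ has a discrete law. We therefore use a *Gaussian restart at $\hat\theta$*: draw $\theta\sim\mathcal N(\hat\theta,\alpha M)$, and independently redraw the carried atom from $p^{\hat\theta}$ at the current state. The centre $\hat\theta$ may depend on the part of the trajectory already processed.

The algorithm depends on $\alpha$ and $M$ only through $\alpha M$, so we may normalise

$$\|\psi_i(x)-\psi_j(x)\|_M\le1\quad\text{for all }x,i,j.\tag{6}$$

Let $\Pi$ denote averaging under $d^\pi$, and define

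$$\tau=\min\{k\ge1:\|(P^\pi)^k-\Pi\|_{L^2(d^\pi)}\le\tfrac12\},\qquad
\lambda=\lambda_{\min}\Big(\tfrac12M^{1/2}\,\mathbb E[(W-W')(W-W')^\top]\,M^{1/2}\Big).$$

**Theorem 5.2.** *There are universal constants $c_1,c_2>0$ with the following property. Assume (A1)–(A3) and (6), and let $\ell\ge\max(1,\log(1/\alpha))$ satisfy*

$$\alpha\ell^2\le c_1\lambda\min(\lambda,\tau^{-2}).\tag{7}$$

*Start with a Gaussian restart at $\hat\theta$, where $\|\hat\theta-\theta^\star\|_{M^{-1}}^2\le\alpha\ell$ almost surely. Then for every $n\ge c_2\ell/(\alpha\lambda)$,*

$$\chi^2\big(\mathrm{Law}(\theta_n,Y_n,J_n)\,\big\|\,G_\alpha\otimes\rho\big)\le e^{-\ell}.$$

No arithmetic condition on the features is needed. Some upper limit on $\ell$ is unavoidable, since with lattice features the coset of $\theta$ never changes. The constant $\lambda$ is controlled by the Fisher information and the horizon.

**Proposition 5.3.** *We have $\lambda>0$. If (6) holds, the atoms are equally spaced, and $\mu=\lambda_{\min}(M^{1/2}\mathbb E[WW^\top]M^{1/2})$, then*

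$$\lambda\ge\frac\mu2\Big\lceil\frac{\log(2m/\mu)}{1-\gamma}\Big\rceil^{-2}.$$

The algorithm can supply its own warm start, at the price of problem-dependent constants.

**Theorem 5.4.** *Assume (A1)–(A3) and fix any $\theta_0$. Run XKL-CTD for $n$ steps, with one Gaussian restart at the current iterate after $\min(\lfloor n/2\rfloor,\lfloor\alpha^{-2}\rfloor)$ steps. There are $\alpha_0,\kappa_1,\kappa_2>0$, independent of $\alpha$ and $n$, such that for $\alpha\le\alpha_0$ and $n\ge\kappa_2\alpha^{-1}\log(1/\alpha)$,*

$$\mathrm{TV}\big(\mathrm{Law}(\theta_n),\,\mathcal N(\theta^\star,\alpha M)\big)\le\exp\big(-\kappa_1\min(\alpha n,\alpha^{-1/2})\big).\tag{8}$$

## 6. Analysis of value estimates

### 6.1. The exchange algorithm

The covariance in (8) is chosen by the user, so confidence sets require no covariance estimate. Let $\chi^2_{d,1-\delta}$ be the $(1-\delta)$-quantile of the chi-squared distribution with $d$ degrees of freedom. Under the conditions of Theorem 5.4, the ellipsoid

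$$\{\vartheta:\|\vartheta-\theta_n\|_{M^{-1}}^2\le\alpha\chi^2_{d,1-\delta}\}$$

contains $\theta^\star$ with probability $1-\delta$, up to the error in (8). Its images under $\vartheta\mapsto z^\top p^\vartheta(x)$ are simultaneous confidence intervals for the values $z^\top\tilde p^\pi(x)$.

Taking $\alpha=K\log(n)/n$ with $K$ large gives coverage error at most $n^{-\kappa_1K}$ for large $n$. The radius is then of order $\sqrt{\log(n)/n}$, a logarithmic factor above the parametric rate.

The update also produces an unbiased value estimate. Under either invariant law, $\mathbb E[z^\top q\mid x]=\mathbb E[z_J\mid x]=z^\top\tilde p^\pi(x)$, at every step size.

### 6.2. The unmodified algorithms

Update (2) averages over the atoms that XKL-CTD samples, which suggests that it should fluctuate less. This gives a closed-form bound on its asymptotic covariance.

**Theorem 6.1.** *Assume (A1)–(A3). Run (2) on independent stationary transitions with step sizes $\alpha_k\propto k^{-\beta}$, $\beta\in(1/2,1)$. Then $\alpha_k^{-1/2}(\theta_k-\theta^\star)\xrightarrow{d}\mathcal N(0,\Sigma)$, and*

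$$\Sigma\preceq M.$$

*Over the class of models (1), the bound cannot be replaced by $cM$ for any $c<1$.*

Write $\Omega=\mathrm{diag}(p)-pp^\top$ with $p=\tilde p^\pi(x)$. By the delta method, the tabular value estimate at $x$ has rescaled asymptotic variance at most

$$z^\top\Omega^2z\ \text{ for KL-CTD},\qquad\|C\Omega z\|_2^2\ \text{ for PKL-CTD}.$$

These are twice the Monte Carlo expressions of Kastner et al. (2025, Proposition 6.1), evaluated at $\tilde p^\pi$. Relative to those expressions, on-policy bootstrapping costs at most a factor of two, however long the horizon.

## 7. Conclusion

A sampled form of categorical TD learning with KL loss has an exactly Gaussian invariant law, and the mechanism behind it is specific to softmax models. The same structure bounds the asymptotic variance of the original algorithms.

The exact law concerns the backward, sampled variant; Section 3 shows that it fails for update (2). Our results on MDPs need realisability and on-policy data, and do not cover control or nonlinear logits. We do not know whether the floor $e^{-\kappa_1/\sqrt\alpha}$ in (8) can be lowered to $e^{-\kappa/\alpha}$.

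## References

- Agarwal, N., Chaudhuri, S., Jain, P., Nagaraj, D., and Netrapalli, P. Online target Q-learning with reverse experience replay. *ICLR*, 2022.
- Babichev, D. and Bach, F. Constant step size stochastic gradient descent for probabilistic modeling. *UAI*, 2018.
- Bellemare, M. G., Dabney, W., and Munos, R. A distributional perspective on reinforcement learning. *ICML*, 2017.
- Benveniste, A., Métivier, M., and Priouret, P. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.
- Burke, P. J. The output of a queuing system. *Operations Research*, 1956.
- Butyrin, B., Moulines, E., Naumov, A., and Samsonov, S. Sharp Gaussian approximation for Polyak–Ruppert averaged linear stochastic approximation. arXiv:2611.15442, 2026.
- Combes, J. M. and Thomas, L. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Communications in Mathematical Physics*, 1973.
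- Dieuleveut, A., Durmus, A., and Bach, F. Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Annals of Statistics*, 2020.
- Durham, S. D. and Flournoy, N. Random walks for quantile estimation. In *Statistical Decision Theory and Related Topics V*, 1994.
- Huo, D., Zhang, Y., Chen, Y., and Xie, Q. The collusion of memory and nonlinearity in stochastic approximation with constant stepsize. arXiv:2405.16732, 2024.
- Kastner, T., Rowland, M., Tang, Y., Erdogdu, M. A., and Farahmand, A.-m. Categorical distributional reinforcement learning with Kullback-Leibler divergence: Convergence and asymptotics. *ICML*, 2025.
- Kaya, E. C. and Hashemi, A. A sharp finite-iteration theory for asynchronous categorical distributional temporal-difference learning. arXiv:2605.06866, 2026.
- Kelly, F. P. *Reversibility and Stochastic Networks*. Wiley, 1979.
- Kushner, H. J. and Yin, G. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, 2003.
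- Lee, Y. T., Shen, R., and Tian, K. Structured logconcave sampling with a restricted Gaussian oracle. *COLT*, 2021.
- Lin, L.-J. Self-improving reactive agents based on reinforcement learning, planning and teaching. *Machine Learning*, 1992.
- Mandt, S., Hoffman, M. D., and Blei, D. M. Stochastic gradient descent as approximate Bayesian inference. *JMLR*, 2017.
- Ollivier, Y. Approximate temporal difference learning is a gradient descent for reversible policies. arXiv preprint, 2018.
- Peng, Y. and Zhang, L. Online inference in distributional temporal-difference learning. arXiv:2608.14408, 2026.
- Robbins, H. and Siegmund, D. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.
- Rowland, M., Bellemare, M. G., Dabney, W., Munos, R., and Teh, Y. W. An analysis of categorical distributional reinforcement learning. *AISTATS*, 2018.
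- Seo, J. Sharp stationary Gaussian approximation for constant-stepsize SGD. arXiv:2609.39144, 2026.
- Spitzer, F. Interaction of Markov processes. *Advances in Mathematics*, 1970.
- Thakoor, S., Rowland, M., Borsa, D., Dabney, W., Munos, R., and Barreto, A. Generalised policy improvement with geometric policy composition. *ICML*, 2022.
- Villani, C. Hypocoercivity. *Memoirs of the AMS*, 2009.
- Wang, Z., Wang, Y., Narang, I., Wang, F., Wang, Y., and Maguluri, S. T. Constant-stepsize stochastic approximation: Finite-time convergence, Gaussian approximation, and tail bounds. arXiv:2602.13960, 2026.
- Zhang, Y. and Xie, Q. Gaussian approximation in Wasserstein-p: Markovian martingale differences and stochastic approximation. arXiv:2609.09480, 2026.

# APPENDICES

Appendices A, B and C prove the results of Sections 4, 5 and 6. Appendix D discusses related work.

**Conventions.** Except in A.2, we use the coordinate $\xi=M^{-1/2}(\theta-\theta^\star)$ and the features $M^{1/2}\psi$. Writing $p^\star=\tilde p^\pi$, we then have

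$$M=\mathrm{Id},\qquad G_\alpha=\mathcal N(0,\alpha\,\mathrm{Id}),\qquad p_j^\xi(x)\propto p_j^\star(x)\,e^{\xi^\top w_j(x)}.$$

We impose (6) without loss of generality. Hence $|w_i(x)-w_j(x)|\le1$, $|w_j(x)|\le1$ and $\lambda\le2$.

## A. Proofs of results from Section 4

### A.1. Proofs of Lemma 4.2 and Theorem 4.3

Fix $x$, let $(\xi,I)\sim G_\alpha\otimes p^\star(x)$, and put $y=\xi+\alpha w_I$. By Bayes' rule, the conditional law of $I$ given $y$ is

$$q_j(y,x)\propto p_j^\star\,e^{-|y-\alpha w_j|^2/2\alpha}\propto p_j^\star\,e^{y^\top w_j-\alpha|w_j|^2/2}.\tag{9}$$

Substituting $y=\xi+\alpha w_I$ shows that this is proportional in $j$ to $p^\xi_j e^{-\alpha|w_j-w_I|^2/2}$, which is (4). So $J$ is a fresh draw from the conditional law of $I$ given $y$, and $(y,J)$ has the same law as $(y,I)$. The new parameter is $y-\alpha w_J$, and the old one is $y-\alpha w_I$. This proves the lemma.

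For the theorem, split an update into a *transport* $(Y_k,J_k)\mapsto(Y_{k+1},I)$ and an *exchange* (4)–(5). The transport does not involve $\xi_k$. Its kernel is the conditional law of $(X,I)$ given $(X',J')$ in the reference transition, so it preserves $G_\alpha\otimes\rho$ by (3). The exchange preserves this law by the lemma. $\square$

### A.2. Proof of Proposition 4.4

Fix $\vartheta_0$ in the index set and take the input law to be $\mathcal N(\vartheta_0,\alpha M)\otimes p^{\vartheta_0}$. Let $L_\vartheta$ be the density of the law indexed by $\vartheta$ with respect to this one. It is square integrable.

Invariance of both laws gives $\mathbb E[L_\vartheta(\theta,I)\mid\theta',J]=L_\vartheta(\theta',J)$. The variables $L_\vartheta(\theta,I)$ and $L_\vartheta(\theta',J)$ have equal second moments, so they agree almost surely. Using a countable dense set and continuity, they agree for all $\vartheta$ simultaneously. Taking logarithms,

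$$\log\frac{p_I^\vartheta}{p_J^\vartheta}-\log\frac{p_I^{\vartheta_0}}{p_J^{\vartheta_0}}=(\vartheta-\vartheta_0)^\top(\alpha M)^{-1}(\theta'-\theta).$$

Thus the log-odds of each pair occurring with positive probability are affine in $\vartheta$. By connectivity, $\log(p_j^\vartheta/p_1^\vartheta)=o_j+\vartheta^\top\psi_j$ for every $j$. Comparing coefficients of $\vartheta$ gives $\theta'-\theta=\alpha M(\psi_I-\psi_J)$. $\square$

## B. Proofs of results from Section 5

### B.1. Proofs of Proposition 5.3 and Theorem 5.1

Call the chain on pairs $(x,j)$ that performs only transport steps the *atom chain*.

**Lemma B.1.** *The atom chain is irreducible and aperiodic.*

*Proof.* Any two two-hot laws are stochastically ordered, and clipping is 1-Lipschitz. Drive two copies at the same state with the same transitions and the quantile coupling. The expected distance between their atom locations then contracts by $\gamma$ at each step, so the copies coalesce almost surely.

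By (A1), copies at different states can first be coupled so that their states meet. Hence the chain converges to $\rho$ from every start. Finally, $\rho$ is positive by (A2). $\square$

**Proof of Proposition 5.3.** If $v^\top(W-W')=0$ almost surely, Lemma B.1 makes $v^\top w_j(x)$ constant, and (A3) gives $v=0$. So $\lambda>0$.

Let $v$ be a unit vector attaining $\lambda$. Run two stationary atom chains from the same state, with conditionally independent initial atoms, coupled as above. Let $\omega_k$ and $\tilde\omega_k$ be their values of $v^\top w$. Then $\mathbb E[\omega_0\tilde\omega_k]=0$. With equally spaced atoms, the copies differ at time $k$ with probability at most $m\gamma^k$, so $|\mathbb E[\omega_0\omega_k]|\le m\gamma^k$. For $k=\lceil\log(2m/\mu)/(1-\gamma)\rceil$, this gives

$$\mu\le\mathbb E(\omega_k-\omega_0)^2\le k^2\,\mathbb E(\omega_1-\omega_0)^2=2k^2\lambda.\qquad\square$$

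**Proof of Theorem 5.1.** The Gaussian weights are summable because $\Lambda$ is discrete. The points $y-\alpha w_j(x)$, $j=1,\dots,m$, all lie in one coset of $\alpha\Lambda$. Calculation (9) therefore also applies to $G_\alpha^\Lambda$, and $G_\alpha^\Lambda\otimes\rho$ is invariant.

At each exchange, the outcome $J=I$ has positive probability and leaves $\xi$ unchanged. By Lemma B.1, the chain can thus reach any state $x$ with any target atom $i$ without moving $\xi$. It can then make any increment $\alpha(w_i(x)-w_j(x))$, and these increments generate $\alpha\Lambda$. So the chain is irreducible on the countable state space determined by the coset. It inherits aperiodicity from the atom chain. The convergence theorem for countable Markov chains gives the first claim.

For the moments, let $\Phi$ be a polynomial of degree at most two. Apply Poisson summation to $\Phi(v)e^{-|v|^2/2}$ over a translate of $\sqrt\alpha\Lambda$, which has full rank by (A3). The zero frequency gives the Gaussian integral. A non-zero vector $k$ of the dual lattice of $\Lambda$ contributes at most a polynomial in $|k|/\sqrt\alpha$ times $e^{-2\pi^2|k|^2/\alpha}$. These contributions sum to $O(e^{-\kappa/\alpha})$. $\square$

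### B.2. Proof of Theorem 5.2

The chain need not have a spectral gap in $L^2(G_\alpha\otimes\rho)$. We show that its density remains smooth for a long time, and that the $\chi^2$ divergence of a smooth density must decrease.

**Setup.** Norms are $L^2$ norms, with $\xi\sim G_\alpha$ independent of the reference transition. The symbol $\lesssim$ hides universal constants that do not depend on $c_1$ or $c_2$. Put

$$N=\lceil c_2\ell/(\alpha\lambda)\rceil,\qquad\nu=\lceil9\ell\rceil,\qquad\epsilon=\min(\sqrt\lambda/16,\,1/\tau).$$

We choose $c_2$ large, and then $c_1$ small. Condition (7) and the lower bound on $\ell$ then give

$$\begin{gathered}
\alpha\ell\le1,\quad\alpha\lambda\tau\le\log2,\quad N\ge\max(1/\alpha,4\nu),\\
\alpha^2N\nu\le e^{-12}\epsilon^2/8,\quad\tau\le e^\ell,\quad N\epsilon^{-4}\le\alpha^{-4}\le e^{4\ell}.
\end{gathered}\tag{10}$$

Let $1+f_k$ be the density of $(\xi_k,Y_k,J_k)$ with respect to $G_\alpha\otimes\rho$. By A.1, $f_{k+1}=SKf_k$, where

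$$Kf(\xi,x,i)=\mathbb E[f(\xi,X',J')\mid X=x,I=i],$$

and $S$ is conditional expectation given $(\xi+\alpha w_j(x),x)$. Thus $K$ is a contraction and $S$ is an orthogonal projection. Explicitly,

$$Sf(\xi,x,j)=F(\xi+\alpha w_j(x),x),\qquad F(y,x)=\sum_iq_i(y,x)\,f(y-\alpha w_i(x),x,i).\tag{11}$$

For $k\ge1$, let $F_k$ represent $f_k$ in this way. Since $\langle f_{k+1},Kf_k\rangle=\|f_{k+1}\|^2$, we have

$$\delta_k^2:=\|f_k\|^2-\|f_{k+1}\|^2=\big\|f_{k+1}(\xi,X,I)-f_k(\xi,X',J')\big\|^2.\tag{12}$$

In particular, the divergence $\|f_k\|^2$ is non-increasing, and it suffices to bound $\|f_N\|^2$.

Let $\Theta_a$ be translation of the argument $\xi$ by $a$. A bar denotes averaging over $j\sim p^\star(x)$. Call a function $\varphi(\xi)$ *$B$-regular* if it extends holomorphically to $|\mathrm{Im}\,\xi|<1$ and

$$\|\Theta_{tv}\varphi\|\le Be^{5N|t|^2}\quad\text{for all real unit vectors }v\text{ and complex }|t|\le\tfrac12.$$

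**Lemma B.2.** *For each $x$, the functions $\bar f_k(\cdot,x)$, $0\le k\le N$, and $F_k(\cdot,x)$, $1\le k\le N$, are $6e^\ell$-regular.*

*Proof.* Fix $x$ and a real $y$. Let $b_i=v^\top(w_i-\sum_jq_j(y)w_j)$, so that $|b_i|\le1$ and $\sum_iq_i(y)b_i=0$. Then

$$q_i(y+tv)=\frac{q_i(y)e^{tb_i}}{\sum_jq_j(y)e^{tb_j}}.$$

For $|t|<1$ the denominator is within $|t|^2$ of one, so $q$ is holomorphic on the stated domain. For $|t|\le1/2$,

$$\sum_i\frac{|q_i(y+tv)|^2}{q_i(y)}\le\frac{1+4|t|^2}{(1-|t|^2)^2}\le e^{8|t|^2}.$$

Cauchy–Schwarz in (11) now gives

$$|F(y+tv,x)|^2\le e^{8|t|^2}\sum_iq_i(y)\,|f(y-\alpha w_i+tv,x,i)|^2.$$

Let $\|\cdot\|_x$ be the norm of $L^2(G_\alpha\otimes p^\star(x))$. Integrating over the law of $y=\xi+\alpha w_j$ yields $\|\Theta_{tv}Sf\|_x\le e^{4|t|^2}\|\Theta_{tv}f\|_x$. The operator $K$ commutes with translations, and by Jensen's inequality it does not increase $\max_x\|\cdot\|_x$.

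Given $x$, the initial density is a mixture, over $|\hat\xi|^2\le\alpha\ell$, of the entire functions

$$\exp\big(\hat\xi^\top\xi/\alpha-|\hat\xi|^2/2\alpha\big)\;p_j^{\hat\xi}(x)/p_j^\star(x).$$

The last ratio is at most $e^{|\hat\xi|}\le e$. A Gaussian integral then gives $\|\Theta_{tv}f_0\|_x\le4e^{\ell+|t|^2/2\alpha}$. Since $N\ge1/\alpha$, we obtain

$$\|\Theta_{tv}f_k\|_x\le4e^{\ell+5N|t|^2}\qquad(k\le N).$$

This bounds $\bar f_k$. For $F_k$, the law of $y$ has density $\sum_jp_j^\star e^{y^\top w_j-\alpha|w_j|^2/2}$ with respect to $G_\alpha$. By Jensen's inequality this is at least $e^{-1/2}$, and $4e^{1/4}\le6$. $\square$

**Lemma B.3.** *If $\varphi$ is $B$-regular and $a\in\mathbb R^d$ has $|a|\le\alpha$, then, with $\eta=4Be^{-\nu}$,*

$$\max\big(\|\Theta_a\varphi-\varphi\|,\ \|a^\top\nabla\varphi\|\big)\le\epsilon\|\varphi\|+\eta,\qquad
\|\Theta_a\varphi-\varphi-a^\top\nabla\varphi\|\le\epsilon\|a^\top\nabla\varphi\|+\eta.$$

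*Proof.* Write $a=tv$ with $v$ a unit vector and $0\le t\le\alpha$, and let $\partial=v^\top\nabla$. Put $t_0=\sqrt{\nu/N}$. By (10), $e^6\alpha\le t_0\le1/2$. Cauchy's estimate on the circle of radius $t_0$ gives

$$\|\partial^l\varphi\|\le l!\,t_0^{-l}Be^{5\nu}.\tag{13}$$

In particular, $\Theta_a\varphi=\sum_lt^l\partial^l\varphi/l!$ in $L^2$.

Decompose $\varphi=\sum_i\varphi_i$ by Hermite degree in the coordinate $v^\top\xi$. Then

$$\|\partial^l\varphi\|^2=\alpha^{-l}\sum_ii(i-1)\cdots(i-l+1)\|\varphi_i\|^2.$$

Split $\varphi=\varphi_\le+\varphi_>$ at degree $L=\epsilon^2/(4\alpha)$. By (10), $L\ge2\nu$.

The operator $t\partial$ preserves the space of degrees at most $L$, and has norm at most $\sqrt{\alpha L}=\epsilon/2$ there. Summing the Taylor series proves all the claimed bounds for $\varphi_\le$, without $\eta$. Also $\|\varphi_\le\|\le\|\varphi\|$ and $\|\partial\varphi_\le\|\le\|\partial\varphi\|$.

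For $l\le\nu$, comparing falling factorials gives $\|\partial^l\varphi_>\|\le(2\alpha/L)^{(\nu-l)/2}\|\partial^\nu\varphi\|$. Using $\alpha L/2\le1$, then (13) and (10),

$$\alpha^l\|\partial^l\varphi_>\|\le(2\alpha/L)^{\nu/2}\nu^\nu t_0^{-\nu}Be^{5\nu}=B\big(8e^{10}\alpha^2N\nu/\epsilon^2\big)^{\nu/2}\le Be^{-\nu}.$$

For $l>\nu$, (13) gives $\alpha^l\|\partial^l\varphi_>\|/l!\le Be^{5\nu-6l}$. Hence $\sum_l\alpha^l\|\partial^l\varphi_>\|/l!\le4Be^{-\nu}$, which bounds the contribution of $\varphi_>$. $\square$

We now prove the theorem. Put

$$a_k=\Pi\bar f_k,\qquad u_k=\bar f_k-a_k,\qquad g_k=\|\alpha W^\top\nabla a_k\|.$$

Here $a_k$ is a function of $\xi$ alone and has mean zero. Each function to which we apply Lemma B.3 is, for fixed $x$, a convex combination of functions from Lemma B.2, or a difference of two such combinations. We may therefore take $\eta=48e^{\ell-\nu}$ throughout. We apply the lemma for each $(x,j)$ with $a=\alpha w_j(x)$, and then use Minkowski's inequality under $\rho$.

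**Step 1: dependence on the atom.** For $1\le k\le N$, let

$$r_k=f_k-a_k-\alpha w^\top\nabla a_k,\qquad v_k=F_k-a_k.$$

Since $f_k=\Theta_{\alpha w}a_k+\Theta_{\alpha w}v_k$, Lemma B.3 gives

$$\|r_k-v_k\|\le\epsilon g_k+\epsilon\|v_k\|+2\eta.$$

We have $\bar r_k=u_k$ and $\bar v_k=v_k$, so the same bound holds for $\|u_k-v_k\|$. As $\epsilon\le1/2$, it follows that $\|v_k\|\le2(\|u_k\|+\epsilon g_k+2\eta)$, and then

$$\|r_k\|\le4(\|u_k\|+\epsilon g_k+2\eta).\tag{14}$$

**Step 2: dependence on the parameters.** Let $1\le k<N$. The difference inside (12) equals

$$(a_{k+1}-a_k)+\alpha W^\top\nabla(a_{k+1}-a_k)+\alpha(W-W')^\top\nabla a_k+r_{k+1}(\xi,X,I)-r_k(\xi,X',J').$$

The first term is the conditional expectation of the whole expression given $\xi$, so its norm is at most $\delta_k$. By Lemma B.3, the second term has norm at most $\epsilon\delta_k+\eta$. This also gives $g_{k+1}\le g_k+\epsilon\delta_k+\eta$.

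Let $D_k$ be the norm of the third term. The triangle inequality and (14) give

$$D_k-8\epsilon g_k\lesssim\delta_k+\|u_k\|+\|u_{k+1}\|+\eta.$$

Because $\xi$ is independent of $(W,W')$,

$$D_k^2\ge2\lambda\alpha^2\|\nabla a_k\|^2\ge2\lambda g_k^2.$$

Thus $8\epsilon g_k\le D_k/2$. The Gaussian Poincaré inequality $\|a_k\|^2\le\alpha\|\nabla a_k\|^2$ also gives $D_k^2\ge2\alpha\lambda\|a_k\|^2$.

Finally, (14) and the bound $g_k\le\epsilon\|a_k\|+\eta$ imply $\|f_k\|\lesssim\|a_k\|+\|u_k\|+\eta$. Combining these estimates,

$$\alpha\lambda\|f_k\|^2\lesssim\delta_k^2+\|u_k\|^2+\|u_{k+1}\|^2+\eta^2.\tag{15}$$

**Step 3: dependence on the state.** For $0\le k<N$, let $s_k=P^\pi\bar f_k-\bar f_{k+1}$. This is the average over atoms of $(\mathrm{Id}-S)Kf_k$, and

$$\|(\mathrm{Id}-S)Kf_k\|^2=\|Kf_k\|^2-\|f_{k+1}\|^2\le\delta_k^2.$$

The function $\Theta_{\alpha w}s_k$ lies in the range of $S$. Therefore

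$$\|s_k\|^2=\langle s_k-\Theta_{\alpha w}s_k,\,(\mathrm{Id}-S)Kf_k\rangle\le(\epsilon\|s_k\|+\eta)\,\delta_k.$$

Considering the cases $\epsilon\|s_k\|\le\eta$ and $\epsilon\|s_k\|>\eta$ gives $\|s_k\|\le2\epsilon\delta_k+\eta/\epsilon$.

Unrolling the definition of $s_k$,

$$u_k=((P^\pi)^k-\Pi)u_0-\sum_{l<k}((P^\pi)^l-\Pi)s_{k-1-l},\qquad\|(P^\pi)^l-\Pi\|\le2\cdot2^{-l/\tau}.$$

For any $1\le\beta\le2^{1/\tau}$, Young's convolution inequality and $\epsilon\tau\le1$ give

$$\begin{aligned}
\sum_{k\le N}\beta^k\|u_k\|^2&\lesssim\tau\|f_0\|^2+\tau^2\sum_{k<N}\beta^k\|s_k\|^2\\
&\lesssim\tau\|f_0\|^2+\sum_{k<N}\beta^k\delta_k^2+N\beta^N\epsilon^{-4}\eta^2.
\end{aligned}\tag{16}$$

**Step 4: summation.** By (15) and (16), there is a universal $c_3\ge1$ such that

$$\frac{\alpha\lambda}{c_3}\sum_{k<N}\beta^k\|f_k\|^2\le\sum_{k<N}\beta^k\delta_k^2+\tau\|f_0\|^2+N\beta^N\epsilon^{-4}\eta^2.$$

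The term $k=0$ on the left is covered by $\tau\|f_0\|^2$. Choose $\beta=1+\alpha\lambda/c_3$, which is allowed by (10). By (12),

$$\beta^N\|f_N\|^2-\|f_0\|^2=\sum_{k<N}\big((\beta-1)\beta^k\|f_k\|^2-\beta^{k+1}\delta_k^2\big).$$

Using $\|f_0\|\le4e^\ell$ and (10), we conclude that

$$\|f_N\|^2\le2\tau\beta^{-N}\|f_0\|^2+N\epsilon^{-4}\eta^2\le32e^{3\ell}\beta^{-N}+48^2e^{-12\ell}.$$

The second term is at most $e^{-\ell}/2$, because $\ell\ge1$. So is the first, once $c_2$ is a large enough multiple of $c_3$. $\square$

### B.3. Proof of Theorem 5.4

In this subsection, constants may depend on the problem and on $\theta_0$. For $y\in\mathbb R^d$, let $U$ and $U'$ be the values of $\log(p_j^y(x)/p_j^\star(x))$ at $(X,I)$ and $(X',J')$ respectively. Define

$$b(y,x)=\mathbb E[e^{U'}(W-W')\mid X'=x],\qquad b(y)=\mathbb E[e^{U'}(W-W')].$$

Both are bounded and Lipschitz in $y$. By (3), $b(y)$ is the mean direction of update (2).

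**Lemma B.4.** *There is $\kappa>0$ such that $y^\top b(y)\le-\kappa e^{-|y|}|y|^2$ for all $y$.*

*Proof.* The difference between $y^\top(W-W')$ and $U-U'$ is the log-normaliser at $X$ minus that at $X'$. It contributes zero, because $\mathbb E[e^{U'}\mid X,X']=1$ and $X,X'$ have the same law. Also $\mathbb Ee^U=\mathbb Ee^{U'}=1$, and $|U|,|U'|\le|y|$. Hence

$$y^\top b(y)=-\mathbb E\big[e^U-e^{U'}-e^{U'}(U-U')\big]\le-\tfrac12e^{-|y|}\,\mathbb E(U-U')^2.$$

The atom chain is finite and irreducible, so $\mathbb E(U-U')^2$ is at least a positive constant times $\mathrm{Var}(U)$. Finally, $\mathrm{Var}(U)\ge\mathbb E\,\mathrm{Var}(U\mid X)=\mathbb E(y^\top W)^2$, which is a positive definite form by (A2) and (A3). $\square$

**The steps before the restart.** For $k\ge1$, let $y_k=\xi_k+\alpha w_{J_k}(Y_k)$. This is determined by the history $\mathcal F_k$ just before $J_k$ is drawn. By (9), $J_k$ has conditional law $p^{y_k}(Y_k)+O(\alpha)$, uniformly in $y_k$. Thus

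$$\mathbb E[y_{k+1}-y_k\mid\mathcal F_k]=\alpha b(y_k,Y_k)+O(\alpha^2).$$

Let $\overleftarrow P$ be the kernel of $(Y_k)$, and put $\hat b(y,\cdot)=\sum_{l\ge0}(\overleftarrow P^{\,l}-\Pi)b(y,\cdot)$. This function is bounded and Lipschitz, and $\hat b-\overleftarrow P\hat b=b(y,\cdot)-b(y)$. The corrected process $\tilde y_k=y_k+\alpha\hat b(y_k,Y_k)$ therefore has increments $O(\alpha)$, with conditional mean $\alpha b(\tilde y_k)+O(\alpha^2)$. Moreover, $|\tilde y_k-\xi_k|=O(\alpha)$.

Let $r=|\xi_0|+2$, and let $T$ be the first $k$ with $|\tilde y_k|>r$. For small $\alpha$, we have $|\tilde y_1|\le r-1$. Expand $|\tilde y_{k+1}|^2$, and apply Lemma B.4 and Hoeffding's lemma. On $\{T>k\}$ this gives, for some $\kappa'>0$ and all $s\ge0$,

$$\log\mathbb E\big[e^{s|\tilde y_{k+1}|^2/\alpha}\mid\mathcal F_k\big]\le\Big(\frac s\alpha-2\kappa's+O(s^2)\Big)|\tilde y_k|^2+O(s\alpha).$$

For $s$ at most a constant $s_0>0$, the right side is at most $s(1-\kappa'\alpha)|\tilde y_k|^2/\alpha+O(s\alpha)$. Iterating backwards from $s=s_0$,

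$$\mathbb E\big[e^{s_0|\tilde y_k|^2/\alpha};\,T\ge k\big]\le O(1)\exp\big(s_0(1-\kappa'\alpha)^{k-1}(r-1)^2/\alpha\big).$$

Markov's inequality gives $\mathbb P(T=k)=O(e^{-s_0/\alpha})$.

Let $n_0\le\alpha^{-2}$ be the restart time. For large $\kappa_2$ and small $\alpha_0$, we have $(1-\kappa'\alpha)^{n_0-1}\le\alpha$. A second use of Markov's inequality then gives, for $\ell\ge1$,

$$\mathbb P(|\xi_{n_0}|^2>\alpha\ell)=O(e^{-s_0\ell/4})+O(\alpha^{-2}e^{-s_0/\alpha}).\tag{17}$$

**The steps after the restart.** Take $\ell=\kappa''\min(\alpha n,\alpha^{-1/2})$, with $\kappa''$ small enough that (7) holds and $n/2\ge c_2\ell/(\alpha\lambda)$. Increasing $\kappa_2$ and decreasing $\alpha_0$ ensures $\ell\ge\log(1/\alpha)\ge1$.

On the event in (17), replace the restart centre by $\theta^\star$. This changes the final law by at most the probability in (17). Theorem 5.2 applies to the modified run and bounds its total variation error by $e^{-\ell/2}$. For small enough $\kappa_1$ and $\alpha_0$, the sum of these errors is at most the right side of (8). $\square$

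## C. Proofs of results from Section 6

### C.1. Proof of Theorem 6.1

The update direction in (2) is bounded and has mean $b(\xi)$. Therefore

$$\mathbb E[|\xi_{k+1}|^2\mid\xi_k]\le|\xi_k|^2+2\alpha_k\xi_k^\top b(\xi_k)+O(\alpha_k^2).$$

By Lemma B.4 and the theorem of Robbins & Siegmund (1971), $|\xi_k|$ converges and $\sum_k\alpha_ke^{-|\xi_k|}|\xi_k|^2<\infty$ almost surely. So $\xi_k\to0$.

We use the standard central limit theorem for stochastic approximation (Kushner & Yin, 2003, Chapter 10; see also Kastner et al., 2025, Proposition D.1). Suppose that the iterates converge almost surely to a globally asymptotically stable zero of a smooth Lipschitz mean field, whose Jacobian $-A$ at that zero is Hurwitz. Suppose that the noise is a bounded martingale difference whose conditional covariance tends to $\Gamma$. With our step sizes, the rescaled error then converges in law to $\mathcal N(0,\Sigma)$, where $A\Sigma+\Sigma A^\top=\Gamma$.

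Lemma B.4 gives global stability. Differentiating $b$ at zero and using (3),

$$A=\mathbb E[W(W-W')^\top],\qquad A+A^\top=\mathbb E[(W-W')(W-W')^\top]\succeq2\lambda\,\mathrm{Id}.$$

So $-A$ is Hurwitz. At $\xi=0$, the update direction is $\mathbb E[W\mid X,R,X']$. This equals $\mathbb E[W-W'\mid X,R,X']$, because $W'$ has conditional mean zero. The law of total covariance gives

$$A+A^\top=\Gamma+\Gamma',\qquad\Gamma'=\mathbb E\,\mathrm{Cov}(W-W'\mid X,R,X')\succeq0.$$

Hence $\mathrm{Id}-\Sigma$ solves the Lyapunov equation with right side $\Gamma'$, and

$$\mathrm{Id}-\Sigma=\int_0^\infty e^{-tA}\,\Gamma'\,e^{-tA^\top}dt\succeq0.$$

In the original coordinates, this is $\Sigma\preceq M$.

**Sharpness.** Take one state, $R$ uniform on $[0,1]$, and atoms with spacing $\Delta$ from $0$ to $1/(1-\gamma)$. Each atom leads to its neighbours with positive probability, so $p^\star$ is positive. Use the single feature $\psi_j=z_j$, offsets $o_j=\log p_j^\star$, and $M=1$; the ratio $\Sigma/M$ does not depend on the normalisation (6).

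No target is clipped, so $z_I=R+\gamma z_{J'}+\varepsilon$, where $\mathbb E[\varepsilon\mid R,J']=0$ and $\mathbb E\varepsilon^2\le\Delta^2/4$. It follows that

$$\Gamma=\frac1{12},\qquad A=(1-\gamma)\mathrm{Var}(z_I)=\frac{1/12+\mathbb E\varepsilon^2}{1+\gamma},\qquad\Sigma=\frac\Gamma{2A}\ge\frac{1+\gamma}{2(1+3\Delta^2)}.$$

The last expression tends to one as $\gamma\to1$ and $\Delta\to0$. $\square$

## D. Related work

The closest work is that of Kastner et al. (2025), whose Lemma D.3 gives a distribution-free asymptotic logit covariance in the Monte Carlo setting and prompted the question studied here. Thakoor et al. (2022) prove convergence of a cross-entropy TD method for discounted state-visitation distributions. Recent finite-iteration and inference results for distributional TD work in the Cramér geometry (Kaya & Hashemi, 2026; Peng & Zhang, 2026).

Gaussian descriptions of constant-step learning are commonly derived from diffusion approximations (Mandt et al., 2017). Quantitative approximations are given by Wang et al. (2026), Seo (2026) and Zhang & Xie (2026), and for averaged linear recursions by Butyrin et al. (2026). Those results cover broad classes of algorithms without a realisability assumption, with polynomial error. We obtain exact invariance and super-polynomial accuracy by designing the update for a realisable softmax model. Babichev & Bach (2018) address the constant-step bias in exponential families differently, by averaging moment parameters.

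Several of our ingredients have precedents. Discrete normal laws arise in up-and-down designs with logistic responses (Durham & Flournoy, 1994). Lemma 4.2 is an analogue of Burke's theorem for queues (Burke, 1956). Its use in Theorem 4.3 parallels product-form results for quasi-reversible networks (Kelly, 1979) and zero-range processes (Spitzer, 1970). Resampling a variable given a Gaussian perturbation of it is also the basic step of the proximal sampler (Lee et al., 2021), although there the target density is known. Backward replay goes back to Lin (1992), and Agarwal et al. (2022) use it to control Markovian dependence.

In the proofs, the complex translations of Lemma B.2 are in the spirit of Combes & Thomas (1973), and the decomposition in B.2 follows the pattern of hypocoercivity arguments (Villani, 2009). The Poisson-equation correction in B.3 is standard (Benveniste et al., 1990). The appearance of a Dirichlet form in the symmetric part of the TD matrix is known for classical TD (Ollivier, 2018).
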